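# Principal Components in an Asymmetric Norm: Consistency by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal expectile component is a direction in which the data have maximal asymmetric variance. Tran, Osipenko and Härdle (2014) state that its sample version is strongly consistent under a finite second moment. We give a short proof whose only probabilistic input is the scalar strong law of large numbers. The data are rounded to finitely many values, after which the sample and population criteria differ by a factor close to one. The argument never locates an expectile, and it extends to quantile components and to curves in a Hilbert space. We also give a short proof of the same authors' limit theorem for the expectile process. Finally, we show that their polylogarithmic iteration bound is false as stated.

**Keywords:** principal expectile component; strong consistency; expectile process; asymmetric least squares.

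**JEL Classification:** C13, C38, C63.

## 1 Introduction

Principal component analysis (PCA) describes how data vary around their mean. For temperature risk or traffic load, the variation that matters often lies in one tail. Tran, Osipenko and Härdle (2014), henceforth TOH, therefore replace the variance by an asymmetric version built on the expectiles of Newey and Powell (1987). A direction that maximizes it is a *principal expectile component* (PEC). See Tran et al. (2019) for the journal version and Osipenko (2020) for an application. All our numbering and comments refer to the 2014 arXiv text.

The statistical justification of the method is Theorem 4.2 of TOH: the sample PEC converges almost surely to the population PEC. This is the one result that they call a main theorem, and it is our main subject. The difficulty is to show that the sample criterion converges uniformly over all directions. TOH infer this from weak convergence through the Cramér–Wold theorem. That step is incomplete, because the asymmetric variance is not continuous under weak convergence.

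There are two standard ways to complete it. One confines all the expectiles to a compact interval and then applies a uniform law of large numbers, such as that of Jennrich (1969). The other follows Pollard's (1982) treatment of $k$-means. It rests on almost sure convergence of the empirical measure in the quadratic Wasserstein metric; see Bickel and Freedman (1981). Both leave the work to a general convergence theorem.

Our proof needs neither theorem. From Pollard we take the idea that the square root of a minimized risk is Lipschitz in the data. We combine it with approximation by finitely valued variables, familiar from Mourier's (1953) strong law. For such variables, the criterion is a minimum of finite sums of nonnegative terms. Changing each probability by a factor close to one therefore changes the criterion by a factor close to one, in all directions and at all levels at once.

TOH also give a limit theorem for the expectile process, their Theorem 2.1, using inverse processes and the asymptotics of convex minimizers. Holzmann and Klar (2016) extend it to continuous distributions by a functional Z-estimator theorem and bracketing bounds. Zwingmann and Holzmann (2017) allow atoms, in a weaker topology, using bracketing and a functional delta method. Closest to our treatment are Lu and Song (2026, Lemma 3.1), who use monotonicity of the sample score and bound a linearization remainder. We apply an identity of Zwingmann and Holzmann to the empirical distribution, which expresses the estimation error as an exact ratio.

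Section 2 fixes notation and treats the expectile process. Section 3 proves the main theorem and uses only the definitions from Section 2. Section 4 gives a counterexample to the iteration bound in Theorem 5.1 of TOH, together with a substitute. Section 5 concludes.

## 2 Expectiles

### 2.1 Definitions

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and let $\|\cdot\|$ be the Euclidean norm. For $\tau\in(0,1)$, the asymmetric $L_2$-norm of a real number $x$ is
$$h_\tau(x)=\sqrt{\tau}\,x_++\sqrt{1-\tau}\,x_-.$$
The function $h_\tau$ is 1-Lipschitz. A square integrable real random variable $X$ has *$\tau$-variance*
$$\operatorname{Var}_\tau(X)=\min_{c\in\mathbb R}\mathsf E\,h_\tau(X-c)^2 .$$
The minimizer is unique by strict convexity and is called the *$\tau$-expectile*. We denote it by $e_\tau(G)$, where $G$ is the cdf of $X$. By differentiation, it is the solution $c$ of $\mathsf E\,\psi_\tau(X-c)=0$, where
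$$\psi_\tau(x)=\tau x_+-(1-\tau)x_- .$$
The function $\psi_\tau$ is also 1-Lipschitz, and $\psi_\tau(x)-\psi_\sigma(x)=(\tau-\sigma)|x|$.

### 2.2 Properties

The next statement contains Theorem 2.1 of TOH, which further assumes that $F$ is differentiable and has mean zero.

**Theorem 2.1.** *Let $Y,Y_1,Y_2,\ldots$ be iid real random variables with continuous cdf $F$ and finite second moment. Let $F_n$ be the empirical cdf, $e_\tau=e_\tau(F)$ and $e_{\tau,n}=e_\tau(F_n)$. Let $I=[\delta,1-\delta]$ with $0<\delta\le 1/2$. Then $\sqrt n(e_{\tau,n}-e_\tau)$ converges in law in $C(I)$, and hence in the Skorokhod space, to a centered Gaussian process with covariance*
$$\frac{\mathsf E\{\psi_\sigma(Y-e_\sigma)\psi_\tau(Y-e_\tau)\}}{D(\sigma)D(\tau)},\qquad D(\tau)=\tau+(1-2\tau)F(e_\tau).$$

We shall write the process as a normalized iid sum divided by a slope that is at least $\delta$. Besides the central limit and Glivenko–Cantelli theorems, we use Kolmogorov's criterion (Billingsley, 1968, Theorem 12.3). It says that continuous processes $Z_n$ on $I$ are tight in $C(I)$ if $Z_n(\delta)$ is tight and $\mathsf E\{Z_n(\tau)-Z_n(\sigma)\}^2\le K(\tau-\sigma)^2$ for one constant $K$.

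*Proof.* Let $G$ be any cdf with finite second moment. For real $x,y,z$,
$$\psi_\tau(y-x)-\psi_\tau(y-z)=\int_x^z\{\tau+(1-2\tau)\mathbf 1(y\le t)\}\,dt .$$
Take $z=e_\tau(G)$ and integrate over $y$ to get
$$\int\psi_\tau(y-x)\,dG(y)=\{e_\tau(G)-x\}\Big[\tau+(1-2\tau)\int_0^1G\big(x+r\{e_\tau(G)-x\}\big)\,dr\Big].\tag{1}$$
This is the identity in Lemma 11 of Zwingmann and Holzmann (2017). The square bracket lies between $\tau$ and $1-\tau$, so it is at least $\delta$ on $I$.

Setting $x=0$ in (1) shows that $e_\tau(G)$ is bounded on $I$. Setting $x=e_\sigma(G)$ gives
$$|e_\tau(G)-e_\sigma(G)|\le\delta^{-1}|\tau-\sigma|\int|y-e_\sigma(G)|\,dG(y).$$
Thus $e_\tau$ and $e_{\tau,n}$ are Lipschitz in $\tau\in I$, and for some constant $C$,
$$|\psi_\tau(y-e_\tau)-\psi_\sigma(y-e_\sigma)|\le C(1+|y|)\,|\tau-\sigma| .$$
The summands of $Z_n(\tau)=n^{-1/2}\sum_{i=1}^n\psi_\tau(Y_i-e_\tau)$ are iid and centered. Hence Kolmogorov's criterion holds with $K=C^2\mathsf E(1+|Y|)^2$. By the multivariate central limit theorem, $Z_n$ converges in law in $C(I)$ to a centered Gaussian process $Z$ with the covariance of $Z_1$.

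Now take $G=F_n$ and $x=e_\tau$ in (1), and call the bracket $D_n(\tau)$. Then
$$\sqrt n\,(e_{\tau,n}-e_\tau)=Z_n(\tau)/D_n(\tau).$$
Since $D_n\ge\delta$, we have $\eta_n=\sup_I|e_{\tau,n}-e_\tau|\to0$ in probability. By the Glivenko–Cantelli theorem and uniform continuity of $F$,
$$\sup_I|D_n-D|\le\sup_x|F_n(x)-F(x)|+\sup_{|x-x'|\le\eta_n}|F(x)-F(x')|\longrightarrow0$$
in probability. So $Z_n/D_n-Z_n/D\to0$ uniformly in probability. As $D$ is continuous, the limit in law is $Z/D$. ∎

## 3 Principal components as maximizers of the $\tau$-variance

### 3.1 Review of principal expectile components

Let $Y,Y_1,Y_2,\ldots$ be iid in $\mathbb R^p$ with law $P$, and suppose that $m=(\mathsf E\|Y\|^2)^{1/2}$ is finite. Let $P_n$ be the empirical law of $Y_1,\ldots,Y_n$. For a law $Q$ and a real function $f\in L_2(Q)$, the square root of the $\tau$-variance of $f$ is
$$s_\tau(Q,f)=\inf_{c\in\mathbb R}\|h_\tau(f-c)\|_{L_2(Q)} .$$
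Put
$$S_\tau(\phi)=s_\tau(P,\phi^\top y),\qquad S_{\tau,n}(\phi)=s_\tau(P_n,\phi^\top y).$$
A *population PEC* maximizes $S_\tau$ over the unit sphere, and a *sample PEC* maximizes $S_{\tau,n}$.

**Proposition 3.1 (Changing the values and changing the weights).**

(a) *For $f,g\in L_2(Q)$, we have $|s_\tau(Q,f)-s_\tau(Q,g)|\le\|f-g\|_{L_2(Q)}$.*

(b) *Let $g$ be constant on each cell of a finite measurable partition, and let $0<\varepsilon<1$. If $(1-\varepsilon)^2P(A)\le Q(A)\le(1+\varepsilon)^2P(A)$ for every cell $A$, then*
$$|s_\tau(Q,g)-s_\tau(P,g)|\le\varepsilon\, s_\tau(P,g).$$

*Proof.* For (a), note that $|h_\tau(f-c)-h_\tau(g-c)|\le|f-g|$. Apply the triangle inequality in $L_2(Q)$ and take infima over $c$.

For (b), the function $h_\tau(g-c)^2$ is a nonnegative constant on each cell. Its $Q$-integral therefore lies between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$ times its $P$-integral. Take square roots and infima over $c$. ∎

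By (a), $|S_\tau(\phi)-S_\tau(\phi')|\le m\|\phi-\phi'\|$. In particular $S_\tau\le m$ on the unit ball. Likewise $S_{\tau,n}$ is continuous, so population and sample PECs exist.

### 3.2 Statistical properties

We can now state the main result.

**Theorem 3.1.** *Fix $\tau\in(0,1)$ and assume $\mathsf E\|Y\|^2<\infty$. Almost surely, for every sequence $\phi_n^*$ of sample PECs, the distance from $\phi_n^*$ to the set of population PECs tends to zero. In particular, if the population PEC $\phi^*$ is unique, then $\phi_n^*\to\phi^*$ almost surely.*

The last sentence is Theorem 4.2 of TOH. The version for sets also covers $\tau=1/2$ and symmetric laws, where maximizers come in pairs $\pm\phi$. The theorem rests on one estimate.

**Lemma 3.1.** *Almost surely,*
$$\Delta_n=\sup_{0<\tau<1}\ \sup_{\|\phi\|\le1}|S_{\tau,n}(\phi)-S_\tau(\phi)|\longrightarrow0 .$$

*Proof.* Fix $0<\varepsilon<1$. Choose a measurable map $q:\mathbb R^p\to\mathbb R^p$ with finitely many values such that $\mathsf E\|Y-q(Y)\|^2<\varepsilon^2$. For instance, round to a fine grid inside a large cube and put $q=0$ outside it.

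By the strong law of large numbers, almost surely for all large $n$,
$$\frac1n\sum_{i=1}^n\|Y_i-q(Y_i)\|^2<\varepsilon^2\qquad\text{and}\qquad(1-\varepsilon)^2P(A)\le P_n(A)\le(1+\varepsilon)^2P(A)\tag{2}$$
for each of the finitely many level sets $A$ of $q$. (A level set of probability zero almost surely receives no observation.) Neither $\tau$ nor $\phi$ occurs in (2).

Suppose that (2) holds, and take any $\tau$ and any $\|\phi\|\le1$. Put $g(y)=\phi^\top q(y)$, so that $|\phi^\top y-g(y)|\le\|y-q(y)\|$. Parts (a), (b) and (a) of Proposition 3.1 give in turn
$$
\begin{aligned}
|S_\tau(\phi)-s_\tau(P,g)|&\le\varepsilon,\\
|s_\tau(P,g)-s_\tau(P_n,g)|&\le\varepsilon\,s_\tau(P,g)\le\varepsilon(m+1),\\
|s_\tau(P_n,g)-S_{\tau,n}(\phi)|&\le\varepsilon .
\end{aligned}
$$
Hence $\limsup_n\Delta_n\le(m+3)\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎

*Proof of Theorem 3.1.* Work on the event $\Delta_n\to0$, and let $\phi^*$ be any population PEC. Then
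$$S_\tau(\phi_n^*)\ge S_{\tau,n}(\phi_n^*)-\Delta_n\ge S_{\tau,n}(\phi^*)-\Delta_n\ge S_\tau(\phi^*)-2\Delta_n .$$
Since $S_\tau$ is continuous, every cluster point of $(\phi_n^*)$ is a population PEC. Compactness of the sphere gives the claim. ∎

Because $S_\tau\le m$, the squares $S_{\tau,n}^2$ also converge uniformly. This recovers Lemma 4.1 of TOH, including its uniformity over all $\tau\in(0,1)$. Weak convergence alone would not suffice. The law with mass $1/n$ at $\sqrt n$ and the rest at $0$ converges weakly to a point mass, while its $\tau$-variance tends to $\tau$.

### 3.3 Analogues for quantiles and for curves

TOH define *principal quantile components* as the maximizers of
$$\inf_c\mathsf E\{\tau(\phi^\top Y-c)_++(1-\tau)(\phi^\top Y-c)_-\}$$
subject to $\sum_j|\phi_j|=1$. They also remark that their definitions extend to Hilbert spaces. Our proof covers both settings.

**Corollary 3.1.** *The conclusion of Theorem 3.1 also holds*

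(a) *for principal quantile components in $\mathbb R^p$, if $\mathsf E\|Y\|<\infty$;*

(b) *for PECs in a separable real Hilbert space, in norm, if $\mathsf E\|Y\|^2<\infty$ and $Y$ is not almost surely constant.*

*Proof.* For (a), replace $h_\tau$ by the 1-Lipschitz function $\tau x_++(1-\tau)x_-$, replace $L_2$ by $L_1$, and drop the squares throughout. The constraint set is a compact subset of the Euclidean unit ball, so the rest is unchanged.

For (b), take a dense sequence $a_1=0,a_2,\ldots$, and let $q_N(y)$ be the first point nearest to $y$ among $a_1,\ldots,a_N$. Then $\mathsf E\|Y-q_N(Y)\|^2\to0$ by dominated convergence, so the proof of Lemma 3.1 applies. As before, $S_\tau(\phi_n^*)\to M=\sup_{\|\phi\|=1}S_\tau(\phi)$. Here $M>0$, because $\operatorname{Var}_\tau\ge\min(\tau,1-\tau)\operatorname{Var}$.

Any sequence of unit vectors along which $S_\tau\to M$ has a subsequence $\phi_j$ with a weak limit $\phi$, where $\|\phi\|\le1$. Dominated convergence gives $\mathsf E\langle\phi_j-\phi,Y\rangle^2\to0$, so $S_\tau(\phi)=M$ by Proposition 3.1(a). Positive homogeneity gives $S_\tau(\phi)\le\|\phi\|M$. Thus $\|\phi\|=1$, the convergence is in norm, and $\phi$ is a population PEC. Apply this to every subsequence of $(\phi_n^*)$. ∎

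## 4 Algorithms

### 4.1 Performance bounds of LAWS

Fix a data row $y\in\mathbb R^p$ and a matrix $V\in\mathbb R^{p\times k}$ of rank $k$. The asymmetric weighted least squares algorithm (LAWS) seeks
$$u^*=\operatorname*{argmin}_{u\in\mathbb R^k}\ \sum_{j=1}^p h_\tau\{y_j-(Vu)_j\}^2 .$$
It starts from equal weights. Each iteration computes the weighted least squares fit, then gives weight $\tau$ to the positive residuals and $1-\tau$ to the others. It stops when nothing changes.

Theorem 5.1 of TOH asserts that $\mathcal O\{\log(p)^k\}$ iterations suffice. This fails already for $k=1$, and so does their Lemma 5.1. Our example is in the spirit of Condat's (2016) worst case for Michelot's simplex projection algorithm.

**Proposition 4.1.** *Let $\tau\ne1/2$, $p\ge2$ and $V=(1,\ldots,1)^\top$. There is $y\in\mathbb R^p$ for which LAWS first reaches $u^*$ at iteration $p$.*

*Proof.* Suppose $\tau>1/2$, and put $b=\tau p/(2\tau-1)>p$. If the data sum to zero and exactly $y_1,\ldots,y_j$ have weight $1-\tau$, the next iterate is
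$$-\frac{y_1+\cdots+y_j}{b-j}.\tag{3}$$
Set $a_0=-1$ and $a_1=0$. For $j=1,\ldots,p-1$ define
$$y_j=\frac{a_{j-1}+a_j}2,\qquad a_{j+1}=-\frac{y_1+\cdots+y_j}{b-j},$$
and let $y_p=-(y_1+\cdots+y_{p-1})$. Then
$$(b-j)(a_{j+1}-a_j)=a_j-y_j=\tfrac12(a_j-a_{j-1}),$$
so the $a_j$ increase strictly. Also $y_p=(b-p+1)a_p>a_p$. Hence
$$y_1<a_1<\cdots<y_{p-1}<a_{p-1}<a_p<y_p .$$
The first iterate is the mean, $a_1=0$. By (3) and induction, the $j$th iterate is $a_j$ for $j\le p$. Since $a_{p-1}$ and $a_p$ induce the same weights, $a_p$ is a fixed point. Thus $\sum_j\psi_\tau(y_j-a_p)=0$, that is, $a_p=u^*$.

For $\tau<1/2$, negate the data constructed for $1-\tau$. ∎

For example, with $\tau=3/4$ and $y=(-7,1,6)$, the iterates are $0$, $2$ and $12/5$.

### 4.2 An iteration without reweighting

Proposition 4.1 concerns exact termination and does not contradict fast convergence in practice. A logarithmic bound does hold for approximate solutions by a modified algorithm. It is a Picard iteration of the kind used for absolute value equations by Rohn, Hooshyarbakhsh and Farhadsefat (2014).

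**Proposition 4.2.** *With absolute values taken coordinatewise, let*
$$u_{t+1}=(V^\top V)^{-1}V^\top\{y+(2\tau-1)|y-Vu_t|\}.$$
*Then $\|V(u_t-u^*)\|\le|2\tau-1|^t\,\|V(u_0-u^*)\|$ for every $u_0$ and $t\ge1$.*

*Proof.* We have $2\psi_\tau(x)=x+(2\tau-1)|x|$. The first order condition $V^\top\psi_\tau(y-Vu^*)=0$ therefore says that $u^*$ is a fixed point of the iteration. Both the projection $V(V^\top V)^{-1}V^\top$ and the coordinatewise absolute value are 1-Lipschitz. So each step multiplies the error by at most $|2\tau-1|$. ∎

For fixed $\tau$, reducing the error by a factor $\varepsilon\le1/2$ in each of $n$ rows thus takes $\mathcal O\{\log(1/\varepsilon)\}$ iterations and $\mathcal O\{pk^2+npk\log(1/\varepsilon)\}$ flops.

## 5 Summary

The square root of the $\tau$-variance changes little when the data are rounded, and little when the probabilities of the rounded values are perturbed. Together with the scalar strong law, these two facts prove the consistency theorem of TOH under its original assumptions. They also cover non-unique components, quantile components and data in a Hilbert space.

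The limit theorem for the expectile process follows from an exact ratio formula. The polylogarithmic bound for exact termination of LAWS is false, but a simple variant converges geometrically at a rate that does not depend on $p$ or $k$.
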